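\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{alg}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ks}{\kappa^{\star}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diagm}{diagm}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Optimal Diagonal Preconditioning to Accuracy $\delta$ Takes\\
$\widetilde\Theta(\sqrt{\ks}\,\delta^{-3/2})$ Matrix-Vector Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
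\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many matrix-vector products are needed to find a near-optimal diagonal preconditioner of a positive definite matrix. Let $\ks$ be the smallest condition number that diagonal scaling can reach. We give a randomized cutting plane method that reaches $(1+\delta)\ks$ with $\tO(\sqrt{\ks}\,\delta^{-3/2})$ products and linear memory. We also prove that every adaptive randomized algorithm needs this many products in high dimension, so the bound is tight in both parameters jointly. The method of Gao, Qu, Udell and Ye competes with a $k$-dimensional subspace of preconditioners at a cost polynomial in $k$. Ours competes with all diagonal matrices and uses only $\tO(1/\delta)$ cuts. Finally, we show that confining the output to a subspace can make the problem strictly harder.
\end{abstract}

\section{Introduction}

Let $M\in\mathbb S^n_{++}$ be a matrix that we can access only through products $v\mapsto Mv$. A positive vector $d$ defines a preconditioner $D=\diagm(d)$, and the best such preconditioner solves
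\begin{equation}\label{eq:problem}
\ks:=\min_{d\in\R^n_{++}}\kappa_M(d),\qquad \kappa_M(d):=\kappa(D^{-1/2}MD^{-1/2}),
\end{equation}
where $\kappa(\cdot)$ is the ratio of the extreme eigenvalues.

The structure of \eqref{eq:problem} has long been understood \cite{sluis,braatz}, and the problem can be written as a semi-definite program (SDP) \cite{qu}. Solving that SDP directly is too expensive for large $n$. Gao, Qu, Udell and Ye \cite{gao} therefore restrict $d$ to a subspace $\cS_k\ni\mathbf 1$ of dimension $k$, with optimal value $\ks_k\ge\ks$, and apply a cutting plane method. Their main complexity result \cite[Lemma 4.1 and Theorem 4.1]{gao} reaches $(1+\delta)\ks_k$ with $\cO(\log(\kappa(M)/\delta))$ extremal eigenvalue computations when $k=\cO(1)$, and with $k^2$ times as many in general. It does not bound the cost of an eigenvalue computation, and a small subspace need not contain a good preconditioner.

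For the whole space, the best bound we know is due to Jambulapati, Li, Musco, Shiragur, Sidford and Tian \cite{jambulapati}. They use $\tO((\ks)^{3/2}\operatorname{poly}(1/\delta))$ products. They do not optimize the polynomial in $1/\delta$, and they ask whether $(\ks)^{3/2}$ can be lowered to $\sqrt{\ks}$. More recent approaches include subgradient methods for a pseudoconvex reformulation \cite{ghadimi}, geodesic gradient descent for the Frobenius condition number \cite{dogan}, and methods that learn a preconditioner while minimizing a function \cite{kunstner,osgm}. Matrix-vector lower bounds are available for linear systems and eigenproblems \cite{simchowitz,braverman,derezinski}, but we know of none that captures the role of $\delta$ in \eqref{eq:problem}. This leaves the following question.
\begin{center}
\emph{How many products does a $(1+\delta)$-optimal diagonal preconditioner cost,\\ as a function of both $\ks$ and $\delta$?}
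\end{center}

\subsection{Contributions}

We answer this question up to logarithmic factors.
\begin{enumerate}[leftmargin=*]
\item \emph{Upper bound.} We compute $d$ with $\kappa_M(d)\le(1+\delta)\ks$ using $\tO(\sqrt{\ks}\,\delta^{-3/2})$ products, $\cO(n)$ further operations per product, and $\cO(n)$ memory (Theorem \ref{thm:main}). The output competes with every subspace at once. The method uses $\tO(1/\delta)$ cuts, however large $n$ is. Its main ingredient is a separation oracle that solves a \emph{nonlinear} equation with a Gaussian right-hand side.

\item \emph{Matching lower bound.} Every algorithm needs $\Omega(\sqrt{\kappa}\,\delta^{-3/2}\log n)$ products on matrices with $\ks\le\kappa(M)\le\kappa$, once $n$ exceeds a fixed power of $\kappa/\delta$ (Theorem \ref{thm:lower}(a)). Optimizing the condition number is thus harder, by a factor of order $1/\delta$, than estimating it with the Lanczos method.

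\item \emph{Subspace constraints.} If the output must lie in $\cS_k$, then $\tO(k\sqrt{\ks/\delta})$ products suffice (Corollary \ref{cor:sub}). Our main bound cannot be extended to this constrained problem: there is a hyperplane for which $\Omega(\min\{\kappa,1/\delta\}\sqrt\kappa\,\delta^{-3/2}\log n)$ products are necessary (Theorem \ref{thm:lower}(b)).
\end{enumerate}

\begin{center}
\begin{tabular}{lll}
\toprule
Result & Condition number & Cost\\
\midrule
Gao et al.\ \cite{gao} & $(1+\delta)\ks_k$ & $\tO(k^2)$ eigenvalue computations\\
Jambulapati et al.\ \cite{jambulapati} & $(1+\delta)\ks$ & $\tO((\ks)^{3/2}\operatorname{poly}(1/\delta))$ products\\
Theorems \ref{thm:main} and \ref{thm:lower} & $(1+\delta)\ks$ & $\widetilde\Theta(\sqrt{\ks}\,\delta^{-3/2})$ products\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Structure of the paper}
Section \ref{sec:prelim} fixes the model. Section \ref{sec:outer} presents the cutting plane method, and Section \ref{sec:oracle} builds its oracle. Section \ref{sec:main} derives the upper bounds, and Section \ref{sec:lower} the lower bounds. The standard results we use are stated in Appendix \ref{app:aux}.

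\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.} Products, quotients, powers and inequalities of vectors are entrywise. We write $X=\diagm(x)$ and $D=\diagm(d)$ for the diagonal matrices formed from $x$ and $d$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

\paragraph{Model.} We assume that some bounds on the spectrum of $M$ are known, and we scale $M$ so that $I\preceq M\preceq KI$ with $K\ge2$. The bounds may be crude, since $K$ enters only through its logarithm. Arithmetic is exact, and elementary functions and random samples have unit cost. The failure probability is $\rho\in(0,1/2)$, and $\tO$ hides a fixed power of $\log(nK/(\delta\rho))$.

\medskip
For $C\succ0$ and $x\in\R^n_+$, define
\begin{equation}\label{eq:N}
N_C(x):=\lambda_{\max}(C^{1/2}XC^{1/2})=\max_{u\ne0}\frac{\ip{u}{Xu}}{\ip{u}{C^{-1}u}}.
\end{equation}
This function is convex and positively homogeneous in $x$, and nondecreasing in both $x$ and $C$. It lies between $\lambda_{\min}(C)\|x\|_\infty$ and $\|C\|\|x\|_\infty$. In the SDP formulation of \cite{qu}, $\ks$ is the least $\kappa$ for which $D\preceq M\preceq\kappa D$ has a diagonal solution. In our notation,
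\begin{gather*}
D\preceq M\iff N_{M^{-1}}(d)\le1,\qquad M\preceq\kappa D\iff N_M(1/d)\le\kappa,\\
\kappa_M(d)=N_{M^{-1}}(d)\,N_M(1/d).
\end{gather*}
We will first minimize $N_{C_1}(d)N_{C_2}(1/d)$ for an arbitrary pair $C_1,C_2\succ0$. Later we take $C_2=M$ and let $C_1$ be a polynomial approximation of $M^{-1}$.

\section{A cutting plane method with aggregated cuts}\label{sec:outer}

This section treats the feasibility problem $N_{C_1}(d)\le1$, $N_{C_2}(1/d)\le1$, with a tolerance $\eps\in(0,1]$. By \eqref{eq:N}, each vector $u$ gives a valid inequality that is linear in $d$ for the first constraint, or linear in $1/d$ for the second. We store only the sum of the coefficient vectors of each kind. The \emph{state} is therefore a pair $a,b\in[1,\infty)^n$. The current candidate is $d=\sqrt{b/a}$, which minimizes $\ip ad+\ip b{1/d}$.

\begin{defn}
A \emph{cut} for $C$ at the state $(a,b)$ is a pair $u_1,u_2\in\R^n$. Applying it replaces $a$ by $a^+=a+\alpha$, where $\alpha=u_1^2+u_2^2$. The cut is \emph{admissible} if
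\begin{equation}\label{eq:adm}
\ip{\alpha}{\sqrt{b/a^+}}\ge\ip{u_1}{C^{-1}u_1}+\ip{u_2}{C^{-1}u_2}.
\end{equation}
\end{defn}

Admissibility says that the inequality given by the cut is still violated, or tight, after the update. Cuts for $C_1$ act on $(a,b)$ and decrease $d$. Cuts for $C_2$ act on the swapped state $(b,a)$ and increase $d$. Our first lemma shows that the state stays bounded when the problem is strictly feasible.

\begin{lem}\label{lem:bounded}
Suppose $d^\star\in[1/B,B]^n$ satisfies $N_{C_1}(d^\star)\le\frac1{1+\eps}$ and $N_{C_2}(1/d^\star)\le\frac1{1+\eps}$. Starting from $a=b=\mathbf 1$, every sequence of admissible cuts keeps all entries of $a$ and $b$ at most $4nB^2/\eps$.
\end{lem}
\begin{proof}
Consider
\[
\Psi=(1+\eps)\big(\ip a{d^\star}+\ip b{1/d^\star}\big)-2\sum_i\sqrt{a_ib_i}.
\]
By \eqref{eq:N} and \eqref{eq:adm}, an admissible cut for $C_1$ increases the first term by
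\[
(1+\eps)\ip\alpha{d^\star}\le\sum_{j=1,2}\ip{u_j}{C_1^{-1}u_j}\le\ip\alpha{\sqrt{b/a^+}}.
\]
By concavity of the square root, it increases $2\sum_i\sqrt{a_ib_i}$ by at least $\ip\alpha{\sqrt{b/a^+}}$. Cuts for $C_2$ are symmetric. So $\Psi$ never increases, and $\Psi\le4nB$ throughout. The AM--GM inequality gives $\Psi\ge\eps(\ip a{d^\star}+\ip b{1/d^\star})\ge\eps\max\{a_i,b_i\}/B$ for each $i$.
\end{proof}

Fix a threshold $W\ge2$. A \emph{correction} for $C$ at a state $(a,b)\in[1,W]^{2n}$ is a sequence of admissible cuts with one of two outcomes. Either some $a_i$ exceeds $W$, which we call an \emph{overflow}, or the final state satisfies $N_C(\sqrt{b/a})\le1+\eps$.

\begin{alg}[Alternating corrections]\label{alg:outer}
Set $a=b=\mathbf 1$ and $T=\lceil\ln W/\ln(1+\eps)\rceil$. For $t=1,\dots,T$:
\begin{enumerate}[itemsep=0pt]
\item run a correction for $C_1$ at $(a,b)$, and set $d^{(t)}=\sqrt{b/a}$;
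\item run a correction for $C_2$ at $(b,a)$, and set $e^{(t)}=\sqrt{b/a}$.
\end{enumerate}
Stop at the first overflow. If there is none, return $d=(\prod_td^{(t)})^{1/T}$.
\end{alg}

\begin{lem}\label{lem:average}
If Algorithm \ref{alg:outer} does not overflow, then $N_{C_1}(d)\le1+\eps$ and $N_{C_2}(1/d)\le(1+\eps)^2$.
\end{lem}
\begin{proof}
We have $d\le\frac1T\sum_td^{(t)}$, so monotonicity and convexity give $N_{C_1}(d)\le1+\eps$. In the same way, $e=(\prod_te^{(t)})^{1/T}$ satisfies $N_{C_2}(1/e)\le1+\eps$. Let $b^{(t)}$ be the value of $b$ after round $t$. Only step 2 changes $b$, and it leaves $a$ fixed, so $e^{(t)}/d^{(t)}=\sqrt{b^{(t)}/b^{(t-1)}}$. The product over $t$ telescopes, which gives $e_i/d_i\le W^{1/(2T)}\le1+\eps$. Hence $1/d\le(1+\eps)/e$.
\end{proof}

\begin{rem}
Counting rounds through weights that only grow is a standard device for packing and covering linear programs \cite{young}. Geometric averaging reflects the known convexity of diagonal scaling in logarithmic coordinates \cite{sezginer}.
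\end{rem}

Algorithm \ref{alg:outer} has $\cO(\eps^{-1}\log W)$ rounds. The difficulty is that each correction must remove \emph{all} violated directions, and there may be $n$ of them. We show next that polylogarithmically many cuts are enough.

\section{A nonlinear separation oracle}\label{sec:oracle}

We lower $N_C(x)$ through a sequence of levels. At each level we measure progress by a power of the resolvent, a potential introduced for spectral sparsification \cite{bss,allenzhu,leesun}. Random rank-one responses have been used for SDPs before \cite{carmon}. Our response differs in that it solves a nonlinear equation which accounts for the effect of the cut on $x$.

\subsection{Construction of one cut}

Fix a state $(a,b)\in[1,W]^{2n}$, and put $x=\sqrt{b/a}$ and $w=\sqrt{ab}\in[1,W]^n$. Fix a level $\lambda>1$, and let $\sigma=c_0(1-1/\lambda)$ with $c_0=10^{-7}$. In this subsection and the next we assume
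\begin{equation}\label{eq:level}
(1-2\sigma)\lambda<N_C(x)\le(1-\sigma)\lambda.
\end{equation}
Let $\ell=\lceil\log_2(2n)\rceil$ and $L=2\ell+1$, and define
\[
Z=X^{1/2}(C/\lambda)^{1/2},\qquad S=I-Z^\top Z,\qquad R=\sigma S^{-1},\qquad\Phi=\tr R^L.
\]
Then $\|Z\|\le1$, $\sigma I\preceq S\preceq I$ and $2^{-L}\le\Phi\le n$.

Write a cut as $u_j=(C/\lambda)^{1/2}y_j$. Put $v_j=Zy_j=X^{1/2}u_j$ and $s=\sqrt{v_1^2+v_2^2}$, so that $\alpha/a=s^2/w$. Let
\[
\theta(t)=1-(1+t)^{-1/2}\qquad(t\ge0).
\]
This function is concave and increasing, with $\theta(0)=0$ and $\theta(t)\le\min\{1,t/2\}$. The cut multiplies $x_i$ by $1-\theta(s_i^2/w_i)$, so it changes $S$ to
\begin{equation}\label{eq:Splus}
S^+=S+Z^\top\diagm\big(\theta(s^2/w)\big)Z.
\end{equation}
It is admissible exactly when the following margin is nonnegative:
\begin{equation}\label{eq:margin}
\mathcal A(y_1,y_2):=\sum_is_i^2\big(1-\theta(s_i^2/w_i)\big)-\frac{\|y_1\|^2+\|y_2\|^2}{\lambda}.
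\end{equation}

\paragraph{The nonlinear equation.} We choose a function whose Hessian has the form \eqref{eq:Splus}. Define $\phi_i$ by $\phi_i(0)=0$ and $\phi_i'(t)=t-\sqrt{w_i}\arsinh(t/\sqrt{w_i})$, so that $\phi_i''(t)=\theta(t^2/w_i)$. With $v=Zy$, let
\[
H(y)=\tfrac12\ip y{Sy}+\sum_i\phi_i(v_i),\qquad\nabla^2H(y)=S+Z^\top\diagm\big(\theta(v^2/w)\big)Z.
\]
We have $\sigma I\preceq S\preceq\nabla^2H\preceq I$. Hence $\nabla H(y)=\omega$ has a unique solution $y(\omega)$. This map is continuously differentiable with Jacobian $\nabla^2H(y(\omega))^{-1}$, and $\|y(\omega)\|\le\|\omega\|/\sigma$.

Concavity of $\theta$ gives $\phi_i''(\tau t)\ge\tau^2\phi_i''(t)$ for $\tau\in[0,1]$. Integrating over $\tau$ yields $t\phi_i'(t)\ge\frac13t^2\phi_i''(t)$. Therefore $y=y(\omega)$ satisfies
\begin{equation}\label{eq:energy}
\ip\omega y=\ip y{Sy}+\sum_iv_i\phi_i'(v_i)\ge\ip y{Sy}+\frac13\sum_iv_i^2\,\theta(v_i^2/w_i).
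\end{equation}
Together with the Cauchy--Schwarz inequality $\ip\omega y^2\le\ip\omega{S^{-1}\omega}\ip y{Sy}$, this shows
\begin{equation}\label{eq:quad}
0\le\ip\omega{y(\omega)}\le\ip\omega{S^{-1}\omega}.
\end{equation}

\paragraph{The right-hand side.} Let $p$ be the polynomial of Lemma \ref{lem:standard}(i) for the interval $[\sigma,1]$ and accuracy $\frac1{4\ell}$. Set $\pi(t)=\sigma p(1-t)/(1+\frac1{4\ell})$. For a scale $\gamma>0$ we draw
\[
\omega=\gamma Z^\top\pi(ZZ^\top)^\ell\xi,\qquad\xi\sim\mathcal N(0,I).
\]
Its covariance is $\gamma^2\Sigma$, where $\Sigma=(I-S)\pi(I-S)^{2\ell}$. Since $(1+\frac1{4\ell})^{-2\ell}\ge\frac12$,
\begin{equation}\label{eq:Sigma}
\tfrac12(I-S)R^{L-1}\preceq\Sigma\preceq R^{L-1}\preceq I.
\end{equation}
Let $\gamma_0=(\sigma^3/(2n))^{1/2}$. Let $\Gamma$ be the grid $\gamma_0,2\gamma_0,4\gamma_0,\dots$, ending at its first point with $\gamma^2\ge16nW2^L$. It has $\cO(\log(nW/\sigma))$ points.

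\paragraph{A trial.} Draw $\gamma$ uniformly from $\Gamma$, and draw $\omega_1,\omega_2$ independently at that scale. Approximate each $y(\omega_j)$ by running $\Theta(\sigma^{-1/2}\log(nW/\sigma))$ steps of Nesterov's method on $H(y)-\ip{\omega_j}y$, started at $0$. Apply the resulting cut if it is admissible, and discard it otherwise.

A trial needs no square root or inverse of $C$. Indeed, $\omega=Z^\top g$ for a vector $g$ that we compute, and every iterate has the form $y=Z^\top h$, because
\[
\nabla H(Z^\top h)-\omega=Z^\top\big(h-v+\phi'(v)-g\big),\qquad v=ZZ^\top h=\lambda^{-1}X^{1/2}CX^{1/2}h.
\]
Here $\phi'(v)$ has entries $\phi'_i(v_i)$. We store $h$, and we evaluate the cut and its margin from $u=X^{-1/2}v$ and $\|y\|^2=\ip hv$. A trial thus costs $\cO(\sigma^{-1/2}\log^2(nW/\sigma))$ products with $C$.

\subsection{Analysis of a trial}

Let $\nu=\tr(\Sigma S^{-1})$. We first relate this quantity to the potential.

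\begin{lem}\label{lem:potential}
We have $\sigma\nu\ge\Phi/4$, $\nu\ge2^{-L}$ and $\tr\Sigma\le16\sigma\nu$. Moreover, if $S^+\succeq S$ and $\Phi^+=\tr(\sigma(S^+)^{-1})^L$, then
\[
\Phi-\Phi^+\ge\sigma\big(\nu-\tr(\Sigma(S^+)^{-1})\big).
\]
\end{lem}
\begin{proof}
By H\"older's inequality, $\tr R^{L-1}\le n^{1/L}\Phi^{1-1/L}\le4\Phi$. Since $I-S=I-\sigma R^{-1}$, \eqref{eq:Sigma} gives
\[
\sigma\nu=\tr(\Sigma R)\ge\tfrac12(\Phi-\sigma\tr R^{L-1})\ge\Phi/4.
\]
It follows that $\nu\ge\Phi\ge2^{-L}$ and $\tr\Sigma\le4\Phi\le16\sigma\nu$.

Let $R^+=\sigma(S^+)^{-1}\preceq R$ have orthonormal eigenvectors $z_i$ and eigenvalues $\mu_i$. Jensen's inequality gives $\ip{z_i}{R^{L-1}z_i}\ge\ip{z_i}{Rz_i}^{L-1}\ge\mu_i^{L-1}$. Thus $\Phi^+\le\tr(R^{L-1}R^+)$, and
\[
\Phi-\Phi^+\ge\tr\big(R^{L-1}(R-R^+)\big)\ge\tr\big(\Sigma(R-R^+)\big).\qedhere
\]
\end{proof}

For $\omega\sim\mathcal N(0,\gamma^2\Sigma)$, consider the nonnegative random variables
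\[
F=\frac{\ip\omega{y(\omega)}}{\gamma^2\nu},\qquad G=\frac{\tr\big(\Sigma\,\nabla^2H(y(\omega))^{-1}\big)}{\nu}.
\]
A lower bound on $F$ will make the cut admissible, and an upper bound on $G$ will make the potential drop. The variable $F$ concerns only the sampled direction, whereas $G$ averages over all directions. The key observation is that they have the same mean, by Stein's identity \cite{stein}.

\begin{lem}\label{lem:scale}
At every scale, $\E F=\E G$. For some $\gamma\in\Gamma$ this common value lies in $[\frac14,\frac12]$.
\end{lem}
\begin{proof}
The first claim is Lemma \ref{lem:standard}(iii) applied to $y(\cdot)$. Call the common value $f(\gamma)$.

\emph{Smallest scale.} Since $w\ge\mathbf 1$, we have $\theta(v_i^2/w_i)\le\|y\|^2/2\le\|\omega\|^2/(2\sigma^2)$. So $\nabla^2H\preceq(1+\|\omega\|^2/(2\sigma^3))S$ and $G\ge1-\|\omega\|^2/(2\sigma^3)$. As $\tr\Sigma\le n$, this gives $f(\gamma_0)\ge\frac34$.

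\emph{Largest scale.} For $t\ge0$ we have $t\arsinh t\le\sqrt2\,t^{3/2}\le t^2/2+4$. With $t_i=|v_i|/\sqrt{w_i}$, the equality in \eqref{eq:energy} yields
\[
\ip\omega y=\|y\|^2-\sum_iw_it_i\arsinh t_i\ge\tfrac12\|y\|^2-4nW.
\]
Subtracting this from $2\ip\omega y\le2\|\omega\|^2+\frac12\|y\|^2$ gives $\ip\omega y\le2\|\omega\|^2+4nW$. By Lemma \ref{lem:potential}, $f(\gamma)\le32\sigma+4nW2^L/\gamma^2$. This is at most $\frac12$ at the last point of $\Gamma$.

\emph{Intermediate scales.} We have $\gamma f(\gamma)=\E\ip{\omega_0}{y(\gamma\omega_0)}/\nu$ with $\omega_0\sim\mathcal N(0,\Sigma)$. This is nondecreasing in $\gamma$, because the Jacobian of $y(\cdot)$ is positive definite. Hence $f(2\gamma)\ge f(\gamma)/2$, and the first grid point with $f\le\frac12$ has $f\ge\frac14$.
\end{proof}

A single sample need not have large $F$ and small $G$ at the same time. For this reason a cut contains two independent samples.

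\begin{lem}\label{lem:trial}
Under \eqref{eq:level}, with probability at least $1/(2688|\Gamma|)$, a trial produces an admissible cut with $\Phi^+\le\frac{23}{24}\Phi$.
\end{lem}
\begin{proof}
Condition on drawing the scale given by Lemma \ref{lem:scale}. Let $y_j=y(\omega_j)$, and let $F_j,G_j$ be the corresponding variables. Define
\[
\mathcal E_1=\{F_1\ge\tfrac18,\ \|\omega_1\|^2\le384\gamma^2\tr\Sigma\},\qquad
\mathcal E_2=\{G_2\le\tfrac34,\ F_2\le3,\ \|\omega_2\|^2\le384\gamma^2\tr\Sigma\}.
\]
By \eqref{eq:quad}, $F_1$ is at most a positive semi-definite Gaussian quadratic form of mean one, so $\E F_1^2\le3$. The Paley--Zygmund inequality gives $\mathbb P(F_1\ge\frac18)\ge\frac1{192}$. By Markov's inequality, $\mathbb P(\mathcal E_1)\ge\frac1{384}$ and $\mathbb P(\mathcal E_2)\ge1-\frac23-\frac16-\frac1{384}\ge\frac17$. The two events are independent. Assume that both hold.

\emph{Margin of the exact solutions.} Since $\theta$ is subadditive and increasing,
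\[
(t_1+t_2)\theta(t_1+t_2)\le(t_1+t_2)(\theta(t_1)+\theta(t_2))\le2t_1\theta(t_1)+2t_2\theta(t_2).
\]
Insert this into \eqref{eq:margin}, and use $\|v_j\|^2=\|y_j\|^2-\ip{y_j}{Sy_j}$ and \eqref{eq:energy}:
\begin{align*}
\mathcal A(y_1,y_2)&\ge\sum_{j=1,2}\Big[(1-\tfrac1\lambda)\|y_j\|^2-\ip{y_j}{Sy_j}-2\sum_iv_{ji}^2\,\theta(v_{ji}^2/w_i)\Big]\\
&\ge\frac\sigma{c_0}\|y_1\|^2-6\gamma^2\nu(F_1+F_2).
\end{align*}
By Cauchy--Schwarz and Lemma \ref{lem:potential},
\[
\|y_1\|^2\ge\frac{(F_1\gamma^2\nu)^2}{384\cdot16\,\sigma\gamma^2\nu}\ge\frac{F_1\gamma^2\nu}{49152\,\sigma}.
\]
Also $F_2\le24F_1$. Therefore $\mathcal A(y_1,y_2)\ge(200-150)F_1\gamma^2\nu\ge\gamma_0^22^{-L}$.

\emph{Margin of the computed solutions.} On our events, $\|(y_1,y_2)\|\le Q:=28\gamma\sqrt n/\sigma$. Put
\[
\zeta=\min\{\sigma/10,\ \gamma_0^22^{-L}/(4Q+4)\}.
\]
Both $Q$ and $1/\zeta$ are at most a fixed power of $nW/\sigma$. By Lemma \ref{lem:standard}(ii), with a suitable absolute constant in the number of steps, the computed pair $(\tilde y_1,\tilde y_2)$ is within distance $\zeta$ of $(y_1,y_2)$. For $t\ge0$, the derivative of $t^2(1-\theta(t^2/w_i))$ lies in $[0,2t]$. So the norm of $\nabla\mathcal A$ at any point is at most four times the norm of that point. Hence $\mathcal A(\tilde y_1,\tilde y_2)\ge\gamma_0^22^{-L}-4(Q+1)\zeta\ge0$, and the computed cut is admissible.

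\emph{Decrease of the potential.} The function $t\mapsto\theta(t^2/w_i)$ is $1$-Lipschitz and increasing in $|t|$. By \eqref{eq:Splus}, the computed cut therefore satisfies
\[
S^+\succeq\nabla^2H(\tilde y_2)\succeq\nabla^2H(y_2)-\zeta I\succeq\tfrac9{10}\nabla^2H(y_2).
\]
Thus $\tr(\Sigma(S^+)^{-1})\le\frac{10}9G_2\nu\le\frac56\nu$. Lemma \ref{lem:potential} gives $\Phi-\Phi^+\ge\sigma\nu/6\ge\Phi/24$.
\end{proof}

\subsection{From trials to a correction}

\begin{alg}[Correction]\label{alg:inner}
Set $\lambda=2W^2$. While $\lambda>1+\eps$:
\begin{enumerate}[itemsep=0pt]
\item set $\sigma=c_0(1-1/\lambda)$ and run $\Theta(\log^2(nW/(\eps\rho)))$ successive trials, stopping at an overflow;
\item replace $\lambda$ by $(1-\sigma)\lambda$.
\end{enumerate}
\end{alg}

\begin{thm}\label{thm:correction}
Suppose $\|C\|\le W$ and $(a,b)\in[1,W]^{2n}$, and let $\mathcal L=\log(nW/(\eps\rho))$. With probability at least $1-\rho$, Algorithm \ref{alg:inner} performs a correction. It uses $\cO(\mathcal L^3)$ cuts and $\cO(\eps^{-1/2}\mathcal L^5)$ products with $C$.
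\end{thm}
\begin{proof}
Step 2 multiplies $\lambda-1$ by $1-c_0$, so there are $\cO(\mathcal L)$ levels. At each of them $\sigma\ge c_0\eps/2$. This gives the cost bounds.

We show that, unless an overflow occurs, $N_C(x)\le(1-\sigma)\lambda$ holds at the start of every level and at termination. Initially $N_C(x)\le W^{3/2}$, so the bound holds. Within a level, $x$, $N_C(x)$ and $\Phi$ can only decrease. As long as \eqref{eq:level} holds we have $2^{-L}\le\Phi\le n$, so the event of Lemma \ref{lem:trial} can occur only $\cO(\log(2n))$ times. In each such trial it has conditional probability $\Omega(1/\mathcal L)$. By a Chernoff bound and a union bound over the levels, with probability at least $1-\rho$ every level ends with an overflow or with $N_C(x)\le(1-2\sigma)\lambda$.

The next level has $\lambda'=(1-\sigma)\lambda$ and $\sigma'\le\sigma$, so $(1-2\sigma)\lambda\le(1-\sigma')\lambda'$, as required. At termination, $N_C(x)\le\lambda\le1+\eps$.
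\end{proof}

\section{Complexity of optimal diagonal preconditioning}\label{sec:main}

We first combine the two preceding sections for a general pair of matrices.

\begin{lem}\label{lem:pair}
Let $K^{-1}I\preceq C_1,C_2\preceq KI$ and $\chi^\star=\min_{d>0}N_{C_1}(d)N_{C_2}(1/d)$. Using $\tO(1/\eps)$ cuts and $\tO(\eps^{-3/2})$ products with $C_1$ and $C_2$, we can compute $d$ and $\hat\chi$ such that, with probability at least $1-\rho$,
\[
N_{C_1}(d)\le1,\qquad N_{C_2}(1/d)\le\hat\chi\le(1+\eps)^6\chi^\star.
\]
\end{lem}
\begin{proof}
The objective is scale invariant and at least $K^{-2}\max_id_i/\min_id_i$. So the minimum is attained, and $K^{-2}\le\chi^\star\le K^2$.

To test a value $\beta\in[K^{-2},K^2]$, run Algorithm \ref{alg:outer} on $C_1/\sqrt\beta$ and $C_2/\sqrt\beta$ with $W=4nK^4/\eps$, using Algorithm \ref{alg:inner} for the corrections. If there is no overflow, Lemma \ref{lem:average} shows that a known multiple $d$ of the output satisfies
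\begin{equation}\label{eq:cert}
N_{C_1}(d)\le1,\qquad N_{C_2}(1/d)\le(1+\eps)^3\beta.
\end{equation}
Now suppose $\beta\ge(1+\eps)^2\chi^\star$. Scale a minimizer $d^\star$ so that its two factors are equal. For the rescaled matrices, both factors are at most $1/(1+\eps)$. These matrices dominate $K^{-2}I$, so $d^\star\in[K^{-2},K^2]^n$, and Lemma \ref{lem:bounded} excludes an overflow. An overflow therefore proves $\beta<(1+\eps)^2\chi^\star$.

Start from $[\beta_-,\beta_+]=[K^{-2},K^2]$ and $d=\mathbf 1/K$, and repeatedly test $\sqrt{\beta_-\beta_+}$. This maintains $\beta_-\le(1+\eps)^2\chi^\star$, together with a vector satisfying \eqref{eq:cert} for $\beta_+$. After logarithmically many tests $\beta_+\le(1+\eps)\beta_-$, and we return $\hat\chi=(1+\eps)^3\beta_+$. There are $\tO(1/\eps)$ corrections in all. Dividing $\rho$ among them and applying Theorem \ref{thm:correction} gives the claim.
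\end{proof}

To apply Lemma \ref{lem:pair} we need cheap approximate products with $M^{-1}$, and these already require a good preconditioner. We obtain one by following a path of regularized matrices, a homotopy idea that we take from \cite{jambulapati}.

\begin{thm}[Main theorem]\label{thm:main}
Let $I\preceq M\preceq KI$ and $\delta\in(0,1]$. There is a randomized algorithm, which does not need to know $\ks$, with the following guarantee. With probability at least $1-\rho$, it returns $d$ and $\hat\kappa$ such that
\[
D\preceq M\preceq\hat\kappa D,\qquad\hat\kappa\le(1+\delta)\ks,
\]
after $\tO(\sqrt{\ks}\,\delta^{-3/2})$ products with $M$. It uses $\tO(1/\delta)$ cuts, $\cO(n)$ additional operations per product, and $\cO(n)$ memory.
\end{thm}
\begin{proof}
Let $\eps=\delta/14$, so that $(1+\eps)^7\le1+\delta$.

Suppose first that we know a diagonal $D_0$ and a number $\kappa_0$ with $D_0\preceq M\preceq\kappa_0D_0$. Take $p$ from Lemma \ref{lem:standard}(i) for the interval $[1,\kappa_0]$ and accuracy $\eps$, and set
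\begin{equation}\label{eq:C1}
C_1=D_0^{-1/2}\,p(D_0^{-1/2}MD_0^{-1/2})\,D_0^{-1/2},\qquad C_2=M.
\end{equation}
Then $C_1$ is a fixed symmetric matrix with $M^{-1}\preceq C_1\preceq(1+\eps)M^{-1}$. A product with it costs $\cO(\sqrt{\kappa_0}\log(2/\eps))$ products with $M$. Since $N_{M^{-1}}\le N_{C_1}\le(1+\eps)N_{M^{-1}}$, Lemma \ref{lem:pair} returns $D\preceq M\preceq\hat\kappa D$ with $\hat\kappa\le(1+\eps)^7\ks$. This \emph{refinement} costs $\tO(\sqrt{\kappa_0}\,\delta^{-3/2})$ products.

Now let $J=\lceil\log_2K\rceil+1$. Put $M_j=M+2^{-j}KI$ for $0\le j<J$, and $M_J=M$. These matrices have spectra in $[1,2K]$ and satisfy $\frac12M_j\preceq M_{j+1}\preceq M_j$. Each has optimal condition number at most $\ks$, because $D\preceq M\preceq\ks D$ implies $D+\mu I\preceq M+\mu I\preceq\ks(D+\mu I)$ for $\mu\ge0$.

We start from $KI\preceq M_0\preceq2KI$. If $D\preceq M_j\preceq\hat\kappa D$ with $\hat\kappa\le2\ks$, then $D_0=D/2$ and $\kappa_0=2\hat\kappa\le4\ks$ are valid for $M_{j+1}$. A refinement for $M_{j+1}$, with $2K$ in place of $K$, restores $\hat\kappa\le(1+\delta)\ks\le2\ks$. We run $J$ refinements, each with failure probability $\rho/J$. Every step consists of entrywise operations and inner products on a constant number of stored vectors, which gives the remaining bounds.
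\end{proof}

Since $\ks\le\ks_k$, Theorem \ref{thm:main} reaches the accuracy target of \cite[Theorem 4.1]{gao} for every subspace, at a cost independent of $k$. If the output is required to lie in the subspace, the theorem makes each separation step of a classical cutting plane method cheap.

\begin{coro}\label{cor:sub}
Given a subspace $\cS_k\ni\mathbf 1$ of dimension $k$, we can find $d\in\cS_k$ with $\kappa_M(d)\le(1+\delta)\ks_k$ using $\tO(k\sqrt{\ks/\delta})$ products, with probability at least $1-\rho$.
\end{coro}
\begin{proof}
Apply Theorem \ref{thm:main} with accuracy $1$, and form $C_1,C_2$ as in \eqref{eq:C1} with $\eps=\delta/14$. For $\beta\in[1,K]$, consider the convex set
\[
\mathcal K=\{d\in\cS_k\cap\R^n_{++}:N_{C_1}(d)\le1,\ N_{C_2}(1/d)\le\beta\}\subseteq[1/\beta,K]^n.
\]
Suppose $\beta\ge(1+\eps)^3\ks_k$, and scale a subspace optimizer $d^\star$ so that $N_{C_2}(1/d^\star)=\beta$. Then $N_{C_1}(d^\star)\le(1+\eps)^{-2}$, so $\mathcal K$ contains the ball in $\cS_k$ of radius $\eps/\beta$ around $(1+\eps)d^\star$.

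A query point outside $[1/\beta,K]^n$ is separated directly. At any other point $d$, run the Lanczos method (Lemma \ref{lem:standard}(iv)) on $A=X^{1/2}CX^{1/2}$, for $(C,x)=(C_1,d)$ and for $(C_2,1/d)$. If $h$ is its output, then $u=CX^{1/2}h$ has quotient $\|Ah\|^2/\ip h{Ah}\ge\ip h{Ah}\ge N_C(x)/(1+\eps)$ in \eqref{eq:N}. So either we obtain a violated convex inequality, whose linearization separates $d$ from $\mathcal K$, or $\kappa_M(d)\le(1+\eps)^2\beta$ and we stop.

Each query costs $\tO(\sqrt{\ks/\delta})$ products. By Lemma \ref{lem:standard}(v), after $\tO(k)$ queries we have either stopped or proved $\beta<(1+\eps)^3\ks_k$. Bisection on $[1,K]$, starting from $d=\mathbf 1$, finishes the proof as in Lemma \ref{lem:pair}.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We hide an $r$-dimensional eigenspace at the bottom of the spectrum. Its coordinate weights fluctuate by a relative amount of order $r^{-1/2}$, and a diagonal scaling can exploit this. An algorithm that misses even one direction of the eigenspace gains almost nothing.

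Let $\kappa\ge4$, $\delta\in(0,10^{-5}]$ and $\mu\in[2,\kappa]$. Set
\[
\eta=20\delta,\quad t=\min\{\tfrac12,\sqrt{(\mu-1)\delta}\},\quad r=\Big\lfloor\Big(\frac t{120\delta}\Big)^2\Big\rfloor,\quad q=\Big\lfloor\frac r{36}\sqrt{\frac\kappa\eta}\,\ln n\Big\rfloor,\quad m=\lfloor n^{1/3}\rfloor.
\]
We assume $n\ge(\kappa/\delta)^{c_1}$ for a sufficiently large absolute constant $c_1$. Then $n$ exceeds any fixed constant we need, and $\kappa,1/\delta,r,q$ all lie in $[1,n^{1/100}]$.

Let $\lambda_0,\dots,\lambda_q$ be the points $\cos(j\pi/q)$, mapped affinely from $[-1,1]$ onto $[1+\eta,\kappa]$. Let $\Lambda$ be the diagonal matrix whose entries are, in order, $r$ copies of $1$, then $m$ copies of each $\lambda_j$, and then copies of $\mu$. The hard instance is
\[
M=O\Lambda O^\top,\qquad O\text{ a Haar distributed orthogonal matrix}.
\]
Let $V$ consist of the first $r+(q+1)m$ columns of $O$. The next two lemmas are proved in Appendix \ref{app:lower}.

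\begin{lem}[A useful scaling exists]\label{lem:signs}
There is a number $\tau\in[\frac1{6\sqrt r},1]$ such that, with probability at least $0.99$, some diagonal matrix $\Delta$ with entries $\pm1$ satisfies
\[
\|V^\top\Delta V-\tau(I_r\oplus0)\|\le n^{-1/8},\qquad|\tr\Delta|\le n^{7/8}.
\]
\end{lem}

\begin{lem}[Some eigenvector stays hidden]\label{lem:hidden}
Suppose an algorithm makes at most $q$ products with $M$ and returns $d\in\R^n$. Let $\bar d=\frac1n\sum_id_i$. With probability at least $0.9$, there are unit vectors $u_-,u_+$ with $Mu_-=u_-$, $Mu_+=\kappa u_+$ and
\[
|\ip{u_\pm}{Du_\pm}-\bar d|\le n^{-1/15}\|d\|_\infty.
\]
\end{lem}

\begin{rem}
Simchowitz, El Alaoui and Recht \cite{simchowitz} proved that finding an $r$-dimensional eigenspace takes $\Omega(r\log n/\sqrt{\mathrm{gap}})$ products. We borrow their use of a determinant to measure progress. Rotation-invariant instances with eigenvalues at Chebyshev points come from \cite{chewi,bakshi}. Our proof combines the two ideas by bounding the degree of the determinant as a polynomial.
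\end{rem}

\begin{thm}\label{thm:lower}
There are absolute constants $c,c_2>0$ with the following property. Let $\kappa\ge16$, $\delta\in(0,10^{-5}]$ and $n\ge(\kappa/\delta)^{c_2}$. Consider adaptive randomized algorithms that succeed with probability at least $1/2$ on every $M$ with $I\preceq M\preceq\kappa I$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Finding $d>0$ with $\kappa_M(d)\le(1+\delta)\ks$ requires at least $c\sqrt\kappa\,\delta^{-3/2}\log n$ products.
\item Let $\cS_{n-1}=\{d:d_n=\frac1{n-1}\sum_{i<n}d_i\}$. Finding a positive $d\in\cS_{n-1}$ with $\kappa_M(d)\le(1+\delta)\ks_{n-1}$ requires at least $c\min\{\kappa,1/\delta\}\sqrt\kappa\,\delta^{-3/2}\log n$ products.
\end{enumerate}
\end{thm}
\begin{proof}
Consider an algorithm that makes at most $q$ products on the hard instance. Both lemmas apply with probability at least $0.89$. We show that the algorithm then fails.

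Put $D_\circ=I-t\Delta$. Split a unit vector as $z=z_0+z_1+z_2$, according to the first $r$ columns of $O$, the other columns of $V$, and the remaining columns of $O$. Lemma \ref{lem:signs} gives
\begin{equation}\label{eq:split}
\big|\ip z{\Delta z}-\tau\|z_0\|^2\big|\le\delta+2\|z_2\|.
\end{equation}
Our parameters satisfy $t\tau\ge20\delta$ and $2t\|z_2\|\le\frac{\mu-1}2\|z_2\|^2+2\delta$. Therefore
\begin{equation}\label{eq:gain}
\ip z{(M-D_\circ)z}\ge t\tau\|z_0\|^2+\eta\|z_1\|^2+(\mu-1)\|z_2\|^2-\delta-2t\|z_2\|\ge17\delta.
\end{equation}

(a) Take $\mu=2$. Then $t=\sqrt\delta$, $r=\Theta(1/\delta)$ and $q=\Theta(\sqrt\kappa\,\delta^{-3/2}\log n)$. By \eqref{eq:split},
\[
\ip z{(D_\circ-M/\kappa)z}\ge(\tfrac34-t\tau)\|z_0\|^2+\tfrac12\|z_2\|^2-\delta-2t\|z_2\|\ge-3\delta.
\]
Since $0.9I\preceq D_\circ\preceq1.1I$, this and \eqref{eq:gain} give $(1+15\delta)D_\circ\preceq M\preceq(1+4\delta)\kappa D_\circ$. Hence $(1+\delta)\ks\le(1-5\delta)\kappa$.

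Suppose the output has $\kappa_M(d)\le\kappa$. Comparing the diagonal entries $M_{ii}/d_i$ shows that $\|d\|_\infty\le\kappa^2\bar d$. Lemma \ref{lem:hidden} then gives
\[
\kappa_M(d)\ge\kappa\,\frac{\ip{u_-}{Du_-}}{\ip{u_+}{Du_+}}\ge\kappa(1-2\kappa^2n^{-1/15})\ge(1-\delta)\kappa.
\]
So in every case $\kappa_M(d)>(1+\delta)\ks$.

(b) It suffices to prove the claim for dimension $n+1$ and spectral bound $4\kappa$, with $\kappa\ge4$. Take $\mu=\kappa$, so that $r=\Theta(\min\{\kappa,1/\delta\}/\delta)$ and $q$ has the claimed order. Give the algorithm $M'=M\oplus(4\kappa)$. A product with $M'$ amounts to one product with $M$, and the subspace consists of the vectors $(d,\bar d)$.

The diagonal $d_\circ$ of $D_\circ$ lies in $[\frac12,\frac32]^n$ and has $|\bar d_\circ-1|\le n^{-1/8}$. By \eqref{eq:gain}, $(1+11\delta)D_\circ\preceq M\preceq2\kappa D_\circ$. The last preconditioned eigenvalue is $4\kappa/\bar d_\circ\in[2\kappa,4\kappa(1+\delta)]$. So the subspace optimum is at most $4\kappa(1+\delta)/(1+11\delta)$.

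Suppose the output $(d,\bar d)$ has condition number at most $4\kappa$. As before, $\|d\|_\infty\le16\kappa^2\bar d$. By Lemma \ref{lem:hidden}, its condition number is then at least $(4\kappa/\bar d)\ip{u_-}{Du_-}\ge4\kappa(1-\delta)$. This exceeds $4\kappa(1+\delta)^2/(1+11\delta)$, so the algorithm fails.
\end{proof}

\section{Conclusion}

In high dimension, a $(1+\delta)$-optimal diagonal preconditioner costs $\widetilde\Theta(\sqrt{\ks}\,\delta^{-3/2})$ matrix-vector products in the worst case. This rate needs no reduction to a subspace, and a subspace constraint can raise the cost. Our results are theoretical: the constants and logarithmic factors are large, and we have neither analyzed rounding errors nor run experiments. The exact complexity of the constrained problem as a function of $k$ remains open.

\begin{thebibliography}{99}\small
\bibitem{allenzhu} Z. Allen-Zhu, Z. Liao, and L. Orecchia. Spectral sparsification and regret minimization beyond matrix multiplicative updates. In \emph{STOC}, 2015.
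\bibitem{bakshi} A. Bakshi and S. Narayanan. Krylov methods are (nearly) optimal for low-rank approximation. In \emph{FOCS}, 2023.
\bibitem{bss} J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 41, 2012.
\bibitem{braatz} R. D. Braatz and M. Morari. Minimizing the Euclidean condition number. \emph{SIAM J. Control Optim.}, 32, 1994.
\bibitem{braverman} M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. In \emph{COLT}, 2020.
\bibitem{carmon} Y. Carmon, J. C. Duchi, A. Sidford, and K. Tian. A rank-1 sketch for matrix multiplicative weights. In \emph{COLT}, 2019.
\bibitem{chewi} S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. \emph{J. ACM}, 71, 2024.
\bibitem{derezinski} M. Derezi\'nski, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. In \emph{COLT}, 2026. arXiv:2602.04842.
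\bibitem{dogan} M. L. Do\u{g}an, A. Erg\"ur, and E. Tsigaridas. Optimal preconditioning is a geodesically convex optimization problem. arXiv:2512.06618, 2025.
\bibitem{osgm} W. Gao, Y.-C. Chu, Y. Ye, and M. Udell. Gradient methods with online scaling. In \emph{COLT}, 2025.
\bibitem{gao} W. Gao, Z. Qu, M. Udell, and Y. Ye. Scalable approximate optimal diagonal preconditioning. \emph{Comput. Optim. Appl.}, 94, 2026. Theorem numbers refer to arXiv:2312.15594.
\bibitem{ghadimi} S. Ghadimi, W. L. Jung, A. Sujanani, D. Torregrosa-Bel\'en, and H. Wolkowicz. Optimal diagonal preconditioning beyond worst-case conditioning: theory and practice of omega scaling. arXiv:2509.23439, 2025.
\bibitem{jambulapati} A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, and K. Tian. Structured semidefinite programming for recovering structured preconditioners. arXiv:2310.18265, 2023.
\bibitem{kw} J. Kuczy\'nski and H. Wo\'zniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. \emph{SIAM J. Matrix Anal. Appl.}, 13, 1992.
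\bibitem{kunstner} F. Kunstner, V. S. Portella, M. Schmidt, and N. Harvey. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. In \emph{NeurIPS}, 2023.
\bibitem{leesun} Y. T. Lee and H. Sun. Constructing linear-sized spectral sparsification in almost-linear time. In \emph{FOCS}, 2015.
\bibitem{nesterov} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{qu} Z. Qu, W. Gao, O. Hinder, Y. Ye, and Z. Zhou. Optimal diagonal preconditioning. \emph{Oper. Res.}, 73, 2025.
\bibitem{saad} Y. Saad. \emph{Iterative Methods for Sparse Linear Systems}. SIAM, 2003.
\bibitem{sezginer} R. S. Sezginer and M. L. Overton. The largest singular value of $e^XA_0e^{-X}$ is convex on convex sets of commuting matrices. \emph{IEEE Trans. Automat. Control}, 35, 1990.
\bibitem{simchowitz} M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In \emph{STOC}, 2018.
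\bibitem{stein} C. M. Stein. Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.}, 9, 1981.
\bibitem{vaidya} P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. \emph{Math. Program.}, 73, 1996.
\bibitem{sluis} A. van der Sluis. Condition numbers and equilibration of matrices. \emph{Numer. Math.}, 14, 1969.
\bibitem{young} N. E. Young. Sequential and parallel algorithms for mixed packing and covering. In \emph{FOCS}, 2001.
\end{thebibliography}

\appendix
\section{Auxiliary results}\label{app:aux}

\begin{lem}\label{lem:standard}
The following facts are standard.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item \textup{(Chebyshev iteration \cite{saad})} For $0<t_0\le t_1$ and $\eps\in(0,1]$, there is a polynomial $p$ of degree $\cO(\sqrt{t_1/t_0}\log(2/\eps))$ with $1\le tp(t)\le1+\eps$ on $[t_0,t_1]$. It can be applied by a three-term recurrence.
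\item \textup{(Nesterov's method \cite{nesterov})} If a function has Hessian between $\sigma I$ and $I$ and minimizer $y$, then the iterate $\tilde y$ after $j$ steps from $0$ satisfies $\|\tilde y-y\|^2\le\frac2\sigma(1-\sqrt\sigma)^j\|y\|^2$.
\item \textup{(Stein's identity \cite{stein})} If $\omega\sim\mathcal N(0,\Sigma)$ and $y:\R^n\to\R^n$ has a bounded continuous Jacobian $\partial y$, then $\E\ip\omega{y(\omega)}=\E\tr(\Sigma\,\partial y(\omega))$.
\item \textup{(Lanczos method \cite{kw})} For $A\succeq0$, $\cO(\eps^{-1/2}\log(n/\rho))$ products give a unit vector $h$ with $\ip h{Ah}\ge\lambda_{\max}(A)/(1+\eps)$, with probability at least $1-\rho$.
\item \textup{(Vaidya's method \cite{vaidya})} Let a convex set in $\R^k$ lie in a known ball of radius $r_1$. Suppose an oracle, at each query point, either stops or separates the point from the set. If the set contains a ball of radius $r_0$, the method makes the oracle stop within $\cO(k\log(2kr_1/r_0))$ queries.
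\item If $g$ is uniform on the unit sphere of $\R^{n'}$ and $B$ is symmetric, then $\E gg^\top=I/n'$ and $\operatorname{Var}\ip g{Bg}\le2\tr(B^2)/(n')^2$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:cheb}
With the nodes of Section \ref{sec:lower}, every polynomial $p$ of degree at most $q$ satisfies $|p(1)|\le n^{r/12}\max_j|p(\lambda_j)|$.
\end{lem}
\begin{proof}
Use Lagrange interpolation at the nodes. The point $1$ lies outside their interval, so the values of the basis polynomials at $1$ alternate in sign. The shifted Chebyshev polynomial of degree $q$ takes the alternating values $\pm1$ at the nodes. Hence the absolute values of the basis polynomials at $1$ sum to $T_q(1+g)$, where $g=2\eta/(\kappa-1-\eta)\le4\eta/\kappa$. Finally, $T_q(1+g)\le e^{q\sqrt{2g}}\le e^{3q\sqrt{\eta/\kappa}}\le n^{r/12}$.
\end{proof}

\section{Proof of results in Section \ref{sec:lower}}\label{app:lower}

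\subsection{Proof of Lemma \ref{lem:signs}}

Let $n_0=r+(q+1)m$. We may generate $V$ as $G(G^\top G)^{-1/2}$, where $G\in\R^{n\times n_0}$ has independent standard Gaussian rows $g_i$. Let $\chi_i$ be the squared norm of the first $r$ entries of $g_i$, and let $m_0$ be its median. Set $\Delta_{ii}=\operatorname{sign}(\chi_i-m_0)$. By symmetry,
\[
\E\Delta_{ii}=0,\qquad\E[\Delta_{ii}g_ig_i^\top]=\tau(I_r\oplus0),\qquad\tau=\frac{\E[\Delta_{ii}\chi_i]}r=\frac{\E|\chi_i-m_0|}r\le1.
\]
The second and fourth central moments of $\chi_i$ are $2r$ and $12r(r+4)\le60r^2$. H\"older's inequality gives $\E|\chi_i-r|\ge(2r)^{3/2}/(\sqrt{60}\,r)\ge\sqrt r/3$. Since $|r-m_0|\le\E|\chi_i-m_0|$, we also have $\E|\chi_i-r|\le2\E|\chi_i-m_0|$. Thus $\tau\ge1/(6\sqrt r)$.

Each entry of $\frac1nG^\top\Delta G$ and of $\frac1nG^\top G$ is an average of $n$ independent variables of variance at most $3$, and so is $\frac1n\tr\Delta$. By Markov's inequality, with probability at least $0.99$ all three are within $\cO(n_0/\sqrt n)=\cO(n^{-0.15})$ of their means in Frobenius norm. Substituting into
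\[
V^\top\Delta V=(\tfrac1nG^\top G)^{-1/2}(\tfrac1nG^\top\Delta G)(\tfrac1nG^\top G)^{-1/2}
\]
proves the lemma.\qed

\subsection{Proof of Lemma \ref{lem:hidden}}

By conditioning on its random seed, we may assume that the algorithm is deterministic.

\paragraph{Step 1: revealing $O$ gradually.} We build a matrix $E$ with orthonormal columns. For each query $x$, first append the normalized component of $x$ orthogonal to the current columns, if it is nonzero. Call such a column a \emph{start vector}. Then append the normalized new component of $Mx$, if it is nonzero. At the end $E$ has at most $2q$ columns.

Put $\hat E=O^\top E$, and let the \emph{history} record the columns of $E$ and $\hat E$ as they appear. Given the history, $O$ is uniform among orthogonal matrices with $O\hat E=E$. This follows by induction, as each step reveals the image under $O$ or $O^\top$ of one vector that the history determines:
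\begin{itemize}[itemsep=0pt]
\item A start vector $z$ is determined by the earlier responses, and we reveal $O^\top z$.
\item After that, $O^\top x=\hat EE^\top x$ is known. The normalized component $\hat e$ of $\Lambda O^\top x$ orthogonal to $\hat E$ is therefore known, and we reveal the new column $O\hat e$. The history now determines $Mx$.
\end{itemize}
In particular, for each start vector $z$, the vector $O^\top z$ is conditionally uniform on the unit sphere of a subspace of dimension at least $n-2q\ge n/2$.

\paragraph{Step 2: the start vectors are spread out.} Let $Y$ be the matrix of start vectors. It has at most $q$ columns. Let $\Pi$ be the projector onto the first $r$ columns of $O$, and let $\Pi_j$ be the projector onto the $m$ columns assigned to $\lambda_j$.

By Step 1 and Lemma \ref{lem:standard}(vi), each diagonal entry of $Y^\top\Pi_jY$ has conditional mean in $[(m-2q)/n,\,2m/n]$ and conditional variance at most $8m/n^2$. Each off-diagonal entry has second moment at most $(2/n)(2m/n)$, as we see by conditioning on the history before the later vector. (In these bounds we index start vectors by query number and count absent ones as zero.) So $Y^\top\Pi_jY$ is the sum of a diagonal matrix with entries at least $3m/(4n)$ and an error of expected squared Frobenius norm at most $8q^2m/n^2$. The error exceeds $m/(4n)$ in norm with probability at most $128q^2/m$. Similarly, $\E\|\Pi Y\|_F^2\le2qr/n$. Hence, with probability at least $0.98$,
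\begin{equation}\label{eq:spread}
Y^\top\Pi_jY\succeq\frac m{2n}I\quad\text{for all }j,\qquad\|\Pi Y\|^2\le\frac{200qr}n.
\end{equation}

\paragraph{Step 3: a determinant of low degree.} Each column of $E$ is either a start vector or a linear combination of earlier columns and their products with $M$. Hence
\[
E=YJ+EB_0+MEB_1,
\]
where $J$ places the start vectors, $B_0$ and $B_1$ are strictly upper triangular, and $B_1$ has at most $q$ nonzero columns. Define $P(\lambda)=J(I-B_0-\lambda B_1)^{-1}$. Multiplying the identity above by the projectors gives
\[
\Pi E=\Pi YP(1),\qquad\Pi_jE=\Pi_jYP(\lambda_j).
\]
Since $\|\Pi_jE\|\le1$, \eqref{eq:spread} implies $\|P(\lambda_j)\|^2\le2n/m$.

Write $s_r(\cdot)$ for the $r$-th largest singular value, which is zero for a matrix of rank below $r$. Suppose $s_r(P(1))>0$, and let $U_1,U_2$ hold the top $r$ left and right singular vectors of $P(1)$. As $\det(I-B_0-\lambda B_1)=1$, the Schur complement formula gives
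\[
p(\lambda):=\det\big(U_1^\top P(\lambda)U_2\big)=\det\begin{pmatrix}I-B_0-\lambda B_1&U_2\\-U_1^\top J&0\end{pmatrix}.
\]
The variable $\lambda$ occurs in at most $q$ columns, so $p$ has degree at most $q$. Lemma \ref{lem:cheb} now gives $s_r(P(1))^r\le|p(1)|\le n^{r/12}(2n/m)^{r/2}$. In all cases, therefore,
\begin{equation}\label{eq:overlap}
s_r(\Pi E)^2\le\|\Pi Y\|^2s_r(P(1))^2\le\frac{400qr\,n^{1/6}}m\le n^{-1/7}.
\end{equation}

\paragraph{Step 4: the hidden eigenvectors.} By \eqref{eq:overlap}, some unit vector $\hat u_-$ supported on the first $r$ coordinates has $\|\hat E^\top\hat u_-\|\le n^{-1/14}$. Since $m>2q$, some unit vector $\hat u_+$ supported on the block of the node $\kappa$ has $\hat E^\top\hat u_+=0$. Choose both as functions of the final history, and put $u_\pm=O\hat u_\pm$. These are eigenvectors with the required eigenvalues.

Condition on the final history, which determines both $d$ and the event \eqref{eq:spread}. By Step 1, each $u_\pm$ is within $2n^{-1/14}$ of a vector $g_\pm$ that is uniform on the unit sphere orthogonal to the columns of $E$. By Lemma \ref{lem:standard}(vi), $\ip{g_\pm}{Dg_\pm}$ has mean $\bar d+\cO(q/n)\|d\|_\infty$ and variance $\cO(\|d\|_\infty^2/n)$. By Chebyshev's inequality, with conditional probability at least $0.99$, both vectors satisfy
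\[
|\ip{u_\pm}{Du_\pm}-\bar d|\le\big(4n^{-1/14}+\cO(n^{-1/2})\big)\|d\|_\infty\le n^{-1/15}\|d\|_\infty.
\]
The total failure probability is below $0.1$.\qed

\end{document}
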